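\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\def\opt{\mathsf{OPT}}
\def\bbE{\mathbb{E}}
\allowdisplaybreaks

\begin{document}
\title{Waiting for the Lock: Beating One Half in Online Allocation to Submodular Bins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online resource allocation with locking, introduced by Rajaraman, Vaze and Reddy, a resource may be held back or moved until its bin locks. Their $1/2$-competitive greedy algorithm makes no use of this freedom. We ask what the freedom is worth when the objective is a sum of monotone valuations, one for each bin, the algorithm is told when a bin is about to lock, and the adversary is oblivious. For submodular valuations, a randomized polynomial-time algorithm is given with competitive ratio $1-e^{1-\sqrt3}-\epsilon\approx0.519$. With allocation on arrival, $1/2$ is known to be optimal in polynomial time unless $\mathrm{NP}=\mathrm{RP}$. It is also shown that polynomially many value queries cannot give ratio $0.597$, which is below the offline guarantee of $1-1/e$. For XOS and subadditive valuations, with a known number $m$ of resources and unrestricted computation, the optimal randomized ratio is shown to be $\Theta(1/\log m)$, against $O(1/\sqrt m)$ for allocation on arrival.
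\end{abstract}

\section{Introduction}\label{sec:intro}
Consider a scheduler that receives samples from several sensors and forwards them to a monitor in time slots. The value of a slot depends on which samples it carries, how old they are, and how much they overlap. The scheduler need not choose a slot for a sample when the sample arrives, since the content of a slot becomes final only when that slot expires.

Rajaraman, Vaze and Reddy \cite{aqi} abstracted this feature in their study of age and quality of information (AQI). In their \emph{online resource allocation with locking} problem, resources arrive over time and can be placed in, or removed from, any bin that has not yet locked. For a monotone submodular objective, they show that a greedy algorithm collects half of the optimum. They also point out that this algorithm decides irrevocably on arrival, although the problem does not require it to. This suggests the question of this paper: \emph{how much can an algorithm gain, in the worst case, by waiting for the lock?}

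If the objective can couple different bins arbitrarily, an efficient algorithm gains nothing unless $\mathrm{NP}=\mathrm{RP}$ (Remark \ref{rem:coupled}). We therefore consider objectives that add across bins. This class includes both the matching with vertex locking problem and the binary AQI problem of \cite{aqi}.

The problem then lies between two well studied versions of submodular welfare maximization. Offline, the optimal ratio with polynomially many value queries is $1-1/e$ \cite{vondrak,msv}. When each resource must be allocated on arrival, greedy achieves $1/2$ \cite{fnw,lln}. Kapralov, Post and Vondr\'ak \cite{kpv} proved that in the latter case no randomized polynomial-time algorithm achieves $1/2+\delta$, for any constant $\delta>0$, unless $\mathrm{NP}=\mathrm{RP}$. The barrier of $1/2$ has been broken by assuming a random arrival order \cite{kmz,bffg}, and for special valuations such as matroid ranks \cite{hathcock}. To the best of our knowledge, no ratio above $1/2$ by a constant was known for general submodular bins with locking and worst case arrivals.

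Deferred decisions have mostly been studied for matchings, where a bin uses only one resource. Examples are request server matching \cite{riedel}, which is essentially the matching problem of \cite{aqi}, and windowed matching \cite{ashlagi}. For such bins, $1/2$ can be beaten even on arrival, by algorithms for edge-weighted matching with free disposal \cite{fhtz,fh}. By \cite{kpv}, that route is closed for general submodular bins, and an efficient algorithm has to exploit waiting itself.

\subsection{Contributions}
All results are for the model of Section \ref{sec:model}: the objective adds across bins, locks are announced, and the adversary is oblivious.
\begin{itemize}
\item For monotone submodular bins, we give a randomized polynomial-time algorithm with competitive ratio arbitrarily close to $1-e^{1-\sqrt3}>0.519$ (Theorem \ref{thm:alg}). It commits a fraction $\sqrt3-1$ of each resource greedily on arrival. The marginal value seen in doing so calibrates a price, and the remainder is sold to bins as they lock.

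We also show that polynomially many value queries cannot give ratio $0.597$ (Theorem \ref{thm:hard}). Thus the optimal efficient ratio lies strictly between the on-arrival threshold $1/2$ and the offline threshold $1-1/e$. We do not determine its exact value.

\item For XOS and subadditive bins, with a known number $m$ of resources and unrestricted computation, we show that the optimal randomized ratio is $\Theta(1/\log m)$ (Theorems \ref{thm:subadd} and \ref{thm:xos}). The algorithm adapts a known pricing argument \cite{bbm}. The main point is the matching impossibility result, which holds although the algorithm can inspect every future bin's valuation of all resources that have arrived.
\end{itemize}

\section{System Model}\label{sec:model}
A set $B$ of $n$ bins is known in advance, and resources $R=\{1,\dots,m\}$ arrive in this order. Bin $b$ locks at time $T_b$. Simultaneous events are ordered as part of the input. Let $R_b$ be the set of resources that arrive before $b$ locks. Resources that arrive after the last lock are ignored. Each bin has a monotone valuation $f_b:2^R\to\mathbb{R}_+$ with $f_b(\emptyset)=0$.

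\begin{problem}[Allocation with Locking, Separable Objective]\label{prob:main}
At any time, the algorithm may query $f_b(S)$ for any bin $b$ and any set $S$ of resources that have arrived. It is told when a bin $b$ is about to lock, and then fixes the final content $S_b\subseteq R_b$, which must be disjoint from the contents of the bins locked earlier. The objective is to maximize
\begin{equation}
V=\sum_{b\in B}f_b(S_b).
\end{equation}
\end{problem}

This is Problem 3 of \cite{aqi} with an objective that adds across bins. Tentative placements in unlocked bins can be undone for free, so only the final contents matter.

Let $\opt$ be the maximum of $\sum_b f_b(O_b)$ over disjoint sets $O_b\subseteq R_b$. An algorithm has competitive ratio $c$ if $\bbE[V]\ge c\,\opt$ for every input that is fixed independently of its random choices. Thus ``$2$-competitive'' in \cite{aqi} corresponds to $c=1/2$. We will often use that
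\begin{equation}\label{eq:single}
f_b(\{r\})\le\opt\qquad\text{for all } r\in R_b.
\end{equation}

\begin{rem}
When bins are time slots, all locking times are known in advance. Our algorithms need only the last-moment notice in Problem \ref{prob:main}. Our impossibility results hold even if $m$ and all arrival and locking times are known.
\end{rem}

\begin{rem}\label{rem:coupled}
Some restriction on the objective is needed to beat $1/2$ efficiently. Take an on-arrival instance with valuations $w_i$ and a known number of resources, as in \cite{kpv}. For each resource $r$ and agent $i$, create a bin $b_{r,i}$ that locks right after $r$ arrives. For $S\subseteq R\times B$, the function
$Z(S)=\sum_i w_i(\{r:(r,b_{r,i})\in S\})$
is monotone and submodular, and maximizing it with locking is exactly the on-arrival problem. Hence, by \cite{kpv}, the ratio $1/2$ of \cite{aqi} is optimal in polynomial time for general $Z$, unless $\mathrm{NP}=\mathrm{RP}$.
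\end{rem}

\begin{definition}
A monotone valuation $f$ is \emph{submodular} if $f(S\cup\{r\})-f(S)$ is non-increasing in $S$ for every $r$. It is \emph{XOS} if it is a maximum of non-negative additive functions, and \emph{subadditive} if $f(S\cup S')\le f(S)+f(S')$ for all $S,S'$. Each class is contained in the next \cite{lln}.
\end{definition}

\section{Submodular Bins}\label{sec:submod}
Fix an integer $N\ge2$. Each resource is represented by $N$ tokens, which are handed out to bins in a fixed order. One token is marked at random, and the resource goes to the bin that receives it. No decision about tokens depends on the marks.

Suppose that a bin holds $u_r$ tokens of each resource $r$. Let $X(u)$ be a random set containing each $r$ independently with probability $1-(1-1/N)^{u_r}$, and define
\begin{align*}
F_b(u)&=\bbE f_b(X(u)),\\
\rho_b(r|u)&=\bbE\left[f_b(X(u)\cup\{r\})-f_b(X(u))\right].
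\end{align*}
This is a discretized variant of the multilinear relaxation \cite{vondrak}. The algorithm works with sampled estimates $\hat\rho_b(r|u)\ge0$, which are specified in Appendix \ref{app:alg}. Set
\begin{equation}\label{eq:const}
L=\sqrt3-1,\quad J=\lfloor(1-L)N\rfloor,\quad \varphi(z)=e^{-\sqrt{2z}}.
\end{equation}
The constant $L$ is chosen so that $1-L=L^2/2$.

\begin{algorithm}[H]
\caption{Commit and Sell}\label{alg:main}
\begin{algorithmic}[1]
\Statex $u_b$ is the token vector of bin $b$, initially zero.
\Statex \textbf{On arrival of resource $r$:}
\State Mark one of its $N$ tokens uniformly at random
\For{$N-J$ steps}
\State Compute $\hat\rho_b(r|u_b)$ for every unlocked bin $b$
\State Give a token of $r$ to a bin with the largest estimate
\EndFor
\State $\pi_r\gets$ the smallest of the $N-J$ winning estimates
\State $j_r\gets J$ \Comment{tokens in reserve}
\Statex \textbf{When bin $b$ is about to lock:}
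\Loop
\State An arrived $r$ is \emph{on sale} if $j_r\ge1$ and $\pi_r>0$
\State Its \emph{price} is $\pi_r\varphi(j_r/N)$
\State Compute $\hat\rho_b(r|u_b)/\text{price}$ for every $r$ on sale
\State \textbf{if} no ratio exceeds $1$ \textbf{then} exit the loop
\State Give $b$ a token of an $r$ with the largest ratio
\State $j_r\gets j_r-1$
\EndLoop
\State $S_b\gets$ the resources whose marked token $b$ holds
\end{algorithmic}
\end{algorithm}

Prices only steer the allocation and are not part of the objective. The price of $r$ starts near $0.48\,\pi_r$ and rises towards $\pi_r$ as its reserve runs out.

\begin{theorem}\label{thm:alg}
For Problem \ref{prob:main} with submodular valuations, Algorithm \ref{alg:main} satisfies
\begin{equation*}
\bbE[V]\ge\left(1-e^{1-\sqrt3}-\frac4N\right)\opt.
\end{equation*}
Its number of value queries and arithmetic operations is polynomial in $n$, $m$ and $N$, and it does not need to know $m$.
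\end{theorem}

The reason for the gain is as follows. If the committed tokens have value $H$, the usual greedy argument bounds $\opt$ by about $H+\sum_r\pi_r$. Withholding tokens lowers the value $H$ secured by the algorithm, but it lowers the same term in the bound on $\opt$. Hence, to beat $1/2$, a withheld token need only recover a little more than half of its greedy value. This is possible because $\pi_r$ is known on arrival and bounds what any bin can later gain from $r$, so it fixes the scale of the prices.

The selling step draws on known ideas. Prices that depend on the remaining stock are used in \cite{msvv}, and the split of welfare into revenue and surplus in \cite{fgl}. Our surplus bound (Lemma \ref{lem:surplus}) is a per-resource version of the guarantee of Jin et al.\ \cite{jin} for the greedy ratio rule. The new step is to let a partial greedy allocation set the prices and pay for the losses of the sale.

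Algorithm \ref{alg:main} never moves a resource out of a bin, so postponement alone is enough to beat $1/2$. Even with revocation, however, the offline ratio $1-1/e>0.632$ is out of reach.

\begin{theorem}\label{thm:hard}
For Problem \ref{prob:main} with submodular valuations, no randomized algorithm that makes polynomially many value queries has competitive ratio $0.597$.
\end{theorem}

The instance of \cite{kpv} hides which bins will drop out next, and announcing the locks reveals exactly that. We instead hide which of the late bins will receive fresh resources, and combine this with the hidden-set technique of \cite{msv}. No complexity assumption is needed.

\section{XOS and Subadditive Bins}\label{sec:subadd}
Beyond submodularity, a new resource can raise the marginal value of an old one, and allocation on arrival becomes very costly.

\begin{rem}\label{rem:arrival}
A simple example shows that irrevocable allocation on arrival has ratio at most $3/\sqrt m$ for XOS bins. Take $n=\lceil\sqrt m\rceil$ bins that lock at the end, and give each resource $r$ an independent uniform owner $\beta_r\in B$. Let
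\begin{equation*}
f_b(S)=\max_{j\in R}\big(\mathbf 1[j\in S]+|\{r\in S:r<j,\ \beta_r=b\}|\big).
\end{equation*}
For $S\ne\emptyset$ the maximum is attained at $j=\max S$. So queries reveal nothing about $\beta_r$ until $r+1$ arrives. Hence $\bbE[V]\le n+m/n\le3\sqrt m$, while $\opt\ge m$.
\end{rem}

By waiting, the loss can be made logarithmic. Algorithm \ref{alg:price} is the random price rule of Balcan, Blum and Mansour \cite{bbm}, with a separate scale for each resource.

\begin{algorithm}[H]
\caption{Random Discount}\label{alg:price}
\begin{algorithmic}[1]
\State Draw $j$ uniformly from $\{1,\dots,D\}$, $D=\lceil\log_2(2m)\rceil$
\State On arrival of $r$, let $\mu_r=\max_{b\text{ unlocked}}f_b(\{r\})$, and give $r$ the price $2^{-j-1}\mu_r$
\State When $b$ is about to lock, give it a set $S$ of available resources that maximizes $f_b(S)$ minus the price of $S$
\end{algorithmic}
\end{algorithm}

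The last step is a demand query, and may require exponentially many value queries.

\begin{theorem}\label{thm:subadd}
For Problem \ref{prob:main} with subadditive valuations and known $m$, Algorithm \ref{alg:price} has competitive ratio $1/(4\lceil\log_2(2m)\rceil)$.
\end{theorem}

\begin{theorem}\label{thm:xos}
For Problem \ref{prob:main} with XOS valuations and $m\ge4$ resources, no randomized algorithm has competitive ratio above $12/\log_2m$, even with unlimited queries and computation.
\end{theorem}

In the proof of Theorem \ref{thm:xos}, each resource faces a sequence of offers that double or vanish, as in online search \cite{efkt}. The difficulty is that future offers can be queried. To hide an offer, a bin must be indifferent between the resources in its most recent batch, and the algorithm can collect the value of that batch for free. We let each bin draw on logarithmically many batches, of ages $1,2,4,\dots$. Then only one batch has to be hidden at any time, and the free value is a small part of the whole.

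\section{Special Cases}
\subsection{Matching with Vertex Locking and Binary AQI}
Matching with vertex locking \cite{aqi} is the case $f_b(S)=\max_{a\in S}w_{ab}$. For this case, free disposal algorithms \cite{fh} already give a better constant than Theorem \ref{thm:alg}.

In the binary AQI problem, packet $p$ has utility $v_{p,t}$ in slot $t$, and sending $k$ packets in a slot costs $g(k)$, with $g$ convex and $g(0)=0$. Slot $t$ is then a bin with
\begin{equation*}
f_t(S)=\max_{U\subseteq S}\Big[\sum_{p\in U}v_{p,t}-g(|U|)\Big].
\end{equation*}
This is the weight of a best matching of $S$ to the energy sub-slots of \cite{aqi}, and is therefore submodular \cite{lln}. The general AQI objective couples slots through the delay of the last sub-packet, and we make no claim about it.

\subsection{Correlated Sources}
Suppose that the samples $S$ delivered in slot $t$ have a monotone submodular joint utility $I_t(S)$, with $I_t(\emptyset)=0$. It may depend on their ages in any way. If utilities add across slots and there is no energy cost, Theorem \ref{thm:alg} applies.

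With a convex energy cost, $h_t(U)=I_t(U)-g(|U|)$ is submodular, but need not be monotone. The slot has valuation $f_t(S)=\max_{U\subseteq S}h_t(U)$. Since $h_t(U)\le h_t(U\cap S)+h_t(U\setminus S)$, this valuation is subadditive, and Theorem \ref{thm:subadd} applies.

\section{Conclusions}
We have shown that the freedom to wait for an announced lock has worst case value when the objective adds across bins. For submodular bins, it raises the best polynomial-time randomized ratio from $1/2$ (assuming $\mathrm{NP}\ne\mathrm{RP}$) to a constant between $0.519$ and $0.597$. For XOS and subadditive bins with unrestricted computation, it reduces a polynomial loss to a logarithmic one, and no further. The exact submodular constant remains open, as does the question of whether a deterministic algorithm can beat $1/2$ for general submodular bins.

\appendices
\section{Proof of Theorem \ref{thm:alg}}\label{app:alg}
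Write $c=1-e^{-L}$, and let $e_r$ be the unit vector of resource $r$. We use three properties of the relaxation. First, $X(u+e_r)$ is distributed as $X(u)$ with $r$ added independently with probability $1/N$, so
\begin{equation}\label{eq:step}
F_b(u+e_r)-F_b(u)=\rho_b(r|u)/N.
\end{equation}
Second, $\rho_b(r|u)$ is non-increasing in $u$. Third, for every set $U$, submodularity gives
\begin{equation}\label{eq:upper}
\bbE f_b(X(u)\cup U)\le F_b(u)+\sum_{r\in U}\rho_b(r|u).
\end{equation}

\emph{Estimates.} Hoeffding's inequality \cite{hoeffding} states that the mean of $s$ independent samples in $[0,1]$ exceeds its expectation by $\gamma$ with probability at most $e^{-2s\gamma^2}$. The same holds for the lower tail, and for sampling without replacement.

Suppose that the $i$th estimate of the run is for $\rho_b(r|u)$. Average $\lceil2N^2r^4\ln(4Ni^2)\rceil$ fresh samples of the increment, each of which lies in $[0,f_b(\{r\})]$. Subtract $f_b(\{r\})/(2Nr^2)$, and let $\hat\rho_b(r|u)$ be the positive part of the result. The algorithm only estimates pairs with $r\in R_b$. So by \eqref{eq:single}, except with probability $1/(2Ni^2)$,
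\begin{equation}\label{eq:est}
\hat\rho_b(r|u)\le\rho_b(r|u)\le\hat\rho_b(r|u)+\eta_r,\qquad\eta_r=\frac{\opt}{Nr^2}.
\end{equation}
Thus all estimates satisfy \eqref{eq:est} with probability at least $1-1/N$. Also $\sum_r\eta_r\le2\opt/N$. There are at most $mNn+m(mN+n)$ estimates, which gives the polynomial bound on the work.

\emph{Notation.} Fix an outcome of the sampling for which \eqref{eq:est} always holds. This fixes all token decisions. Let $x_b$ be the token vector of $b$ when its lock is announced, and $y_b$ the vector when it locks. Put
\begin{equation*}
H=\sum_bF_b(x_b),\qquad W=\sum_bF_b(y_b).
\end{equation*}
From now on, $j_r$ denotes the final reserve of $r$, and $\varphi_r=\varphi(j_r/N)$. Since $j_r/N\le1-L=L^2/2$,
\begin{equation}\label{eq:range}
1-c\le\varphi_r\le1.
\end{equation}
A token sold at price $p$ generates a payment $p/N$. Let $P_b$ be the total paid by bin $b$, and $Q_r$ the total paid for tokens of $r$. Then $\sum_bP_b=\sum_rQ_r$.

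Let $(O_b)$ be an optimal allocation. For $r\in O_b$, let $O_b^{<r}=\{r'\in O_b:r'<r\}$, and define
\begin{equation*}
q'_r=\bbE\big[f_b(X(x_b)\cup O_b^{<r}\cup\{r\})-f_b(X(x_b)\cup O_b^{<r})\big]
\end{equation*}
and $q_r=\max\{q'_r-\eta_r,0\}$. Put $q_r=0$ if the optimum does not use $r$. By submodularity, for all $U\subseteq O_b$,
\begin{equation}\label{eq:support}
\bbE f_b(X(x_b)\cup U)\ge F_b(x_b)+\sum_{r\in U}q'_r,
\end{equation}
with equality for $U=O_b$.

\begin{proof}[Proof of Theorem \ref{thm:alg}]
Over the choice of the marks, $S_b$ contains each $r$ independently with probability $y_{b,r}/N\ge1-(1-1/N)^{y_{b,r}}$. By monotonicity, the conditional expectation of $V$ is at least $W$. In particular, $H\le W\le\opt$.

By \eqref{eq:step} and \eqref{eq:est}, each of the $N-J\ge LN$ tokens of $r$ handed out on arrival contributes at least $\pi_r/N$ to $H$. Hence
\begin{equation}\label{eq:H}
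H\ge L\sum_r\pi_r.
\end{equation}
Let $r\in O_b$. At the step whose winning estimate was $\pi_r$, bin $b$ was unlocked and its estimate was at most $\pi_r$. Its token vector has only grown since then, so $q'_r\le\rho_b(r|x_b)\le\pi_r+\eta_r$. Therefore, for every $r$,
\begin{equation}\label{eq:q}
0\le q_r\le\pi_r.
\end{equation}
The equality case of \eqref{eq:support}, together with monotonicity, gives
\begin{equation}\label{eq:opt}
H+\sum_rq_r\ge(1-2/N)\opt.
\end{equation}

Now write
\begin{equation*}
W=H+\sum_b\big[F_b(y_b)-F_b(x_b)-P_b\big]+\sum_rQ_r.
\end{equation*}
Lemma \ref{lem:surplus} below bounds the middle sum from below by
\begin{equation*}
\sum_r\big[(1-\varphi_r)q_r+\pi_r\varphi_r\ln\varphi_r\big].
\end{equation*}
Resources unused by the optimum may be included here, since their terms are non-positive. Adding the bound on $Q_r$ from Lemma \ref{lem:revenue} cancels the logarithms:
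\begin{align*}
W\ge H+\sum_r\Big[&(1-\varphi_r)q_r+\varphi_r\pi_r\\
&-(1+L)(1-c)\pi_r-\pi_r/N\Big].
\end{align*}
By \eqref{eq:range} and \eqref{eq:q}, $(1-\varphi_r)q_r+\varphi_r\pi_r\ge cq_r+(1-c)\pi_r$. Thus
\begin{align*}
W&\ge H+c\sum_rq_r-\Big(L(1-c)+\frac1N\Big)\sum_r\pi_r\\
&\overset{(i)}{\ge}c\Big(H+\sum_rq_r\Big)-\frac{H}{LN}
\overset{(ii)}{\ge}\Big(c-\frac3N\Big)\opt,
\end{align*}
where $(i)$ uses \eqref{eq:H}, and $(ii)$ uses \eqref{eq:opt}, $H\le\opt$ and $2c+1/L<3$. Finally, $V\ge0$ always, and the estimates fail with probability at most $1/N$. So $\bbE[V]\ge(c-4/N)\opt$.
\end{proof}

\begin{lemma}\label{lem:surplus}
For every bin $b$,
\begin{equation*}
F_b(y_b)-F_b(x_b)-P_b\ge\sum_{r\in O_b}\big[(1-\varphi_r)q_r+\pi_r\varphi_r\ln\varphi_r\big].
\end{equation*}
\end{lemma}

\begin{lemma}\label{lem:revenue}
For every resource $r$,
\begin{equation*}
Q_r\ge\pi_r\big[\varphi_r-\varphi_r\ln\varphi_r-(1+L)(1-c)-1/N\big].
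\end{equation*}
\end{lemma}

In words, a resource that stays cheap guarantees a surplus to its optimal bin, and a resource that becomes expensive has already earned revenue.

\section{Proofs of Lemmas \ref{lem:surplus} and \ref{lem:revenue}}
\begin{proof}[Proof of Lemma \ref{lem:surplus}]
For the $i$th token bought by $b$, let $d_i$ be the true value of $\rho_b$ at the time of purchase, $p_i$ the price, and $\lambda_i>1$ the computed ratio. By \eqref{eq:est}, $p_i\le d_i/\lambda_i$. For $t\in(0,1]$, define
\begin{equation*}
\Gamma(t)=\frac1N\sum_{i:\,\lambda_i>1/t}d_i.
\end{equation*}
Then, by \eqref{eq:step},
\begin{align}
F_b(y_b)-F_b(x_b)-P_b&\ge\frac1N\sum_id_i\Big(1-\frac1{\lambda_i}\Big)\nonumber\\
&=\int_0^1\Gamma(t)\,dt.\label{eq:layer}
\end{align}

Fix $t$, and consider the first iteration of the loop for $b$ in which no ratio exceeds $1/t$. It exists because the last iteration has this property. Let $u\ge x_b$ be the token vector at the start of that iteration. All earlier purchases have $\lambda_i>1/t$, so
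\begin{equation*}
\Gamma(t)\ge F_b(u)-F_b(x_b).
\end{equation*}

Let $U=\{r\in O_b:q_r>0,\ \varphi_r<t\}$. Every $r\in U$ has already arrived, has $\pi_r>0$ by \eqref{eq:q}, and never sells out, because $\varphi_r<1$. It is therefore on sale in this iteration. Prices only rise, so its price is at most $\pi_r\varphi_r$. Its ratio is at most $1/t$, and \eqref{eq:est} gives
\begin{equation*}
\rho_b(r|u)\le\pi_r\varphi_r/t+\eta_r.
\end{equation*}
Using \eqref{eq:upper}, monotonicity and then \eqref{eq:support},
\begin{align*}
F_b(u)&\ge\bbE f_b(X(x_b)\cup U)-\sum_{r\in U}\rho_b(r|u)\\
&\ge F_b(x_b)+\sum_{r\in U}\big(q_r-\pi_r\varphi_r/t\big).
\end{align*}
Substitute this in \eqref{eq:layer}. Each $r\in O_b$ with $q_r>0$ contributes
\begin{equation*}
\int_{\varphi_r}^1\Big(q_r-\frac{\pi_r\varphi_r}{t}\Big)dt=(1-\varphi_r)q_r+\pi_r\varphi_r\ln\varphi_r.
\end{equation*}
The terms of the lemma with $q_r=0$ are non-positive, so they may be added.
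\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:revenue}]
We have $Q_r=\frac{\pi_r}N\sum_{i=j_r+1}^J\varphi(i/N)$. The function $\varphi$ is decreasing and at most $1$, and $(J+1)/N\ge L^2/2$. Hence
\begin{align*}
\frac1N\sum_{i=j_r+1}^J\varphi(i/N)&\ge\frac1N\sum_{i=j_r}^J\varphi(i/N)-\frac1N\\
&\ge\int_{j_r/N}^{L^2/2}\varphi(z)\,dz-\frac1N.
\end{align*}
An antiderivative of $\varphi$ is $-(1+\sqrt{2z})e^{-\sqrt{2z}}$. So the integral equals $\varphi_r-\varphi_r\ln\varphi_r-(1+L)e^{-L}$, and $e^{-L}=1-c$.
\end{proof}

\section{Proof of Theorem \ref{thm:hard}}
Fix $\delta=10^{-4}$ and $h=\lceil2\ln(1/\delta)/\delta\rceil$, and let $s$ be a large integer. There are four \emph{clusters} of $h$ bins each, a pool $\mathcal P_1$ of $2h$ bins, and a pool $\mathcal P_2$ of $h$ bins. Bins of $\mathcal P_2$ have weight $w_b=0.6$, and all others have $w_b=1$. Resources arrive in \emph{groups} of size $hs$, in three waves.
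\begin{enumerate}
\item One group arrives for each cluster. Then $\mathcal P_1$ locks.
\item Two clusters are chosen uniformly at random, and a second group arrives for each. Then $\mathcal P_2$ locks.
\item One of these two clusters is chosen uniformly at random, and a third group arrives for it. Then all clusters lock.
\end{enumerate}
We call the random choice of clusters the \emph{pattern}. The set $I_b$ of resources \emph{relevant} to a cluster bin consists of all groups of its cluster. For $b\in\mathcal P_j$, it consists of all resources of wave $j$.

Split each group uniformly at random into $h$ labelled parts of size $s$. Assign the parts of the last group of each cluster to the bins of that cluster. Two groups of wave 1 and one group of wave 2 remain, and their parts are assigned to $\mathcal P_1$ and $\mathcal P_2$, respectively. Each bin $b$ thus has its own hidden part $O_b\subseteq I_b$.

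Let $\psi(u)=e^{-u}$ for $u\le\delta$, and $\psi(u)=e^{-\delta}(1+\delta-u)$ for $\delta\le u\le1$. This function is positive, decreasing and convex, and $\psi(u)\le e^{-u}$. With $u=|S\cap O_b|/s$ and $v=|S\cap(I_b\setminus O_b)|/s$, define
\begin{align*}
f_b(S)&=w_b\min\{1-\delta,\ 1-e^{-v}\psi(u)\},\\
\bar f_b(S)&=w_b\min\{1-\delta,\ 1-e^{-u-v}\}.
\end{align*}
Adding a relevant resource increases $1-e^{-v}\psi(u)$ by either $e^{-v}(\psi(u)-\psi(u+1/s))$ or $(1-e^{-1/s})e^{-v}\psi(u)$. Both are non-negative and non-increasing in $u$ and $v$. Truncation preserves monotone submodularity, so $f_b$ is a submodular valuation. The same holds for $\bar f_b$, which does not depend on the hidden parts. We call the instance with valuations $\bar f_b$ the \emph{blind} instance.

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Since $f_b(O_b)=w_b(1-\delta)$, every true instance has $\opt\ge6.6h(1-\delta)$.

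We have $f_b(S)=\bar f_b(S)$ unless both $|S\cap I_b|<s\ln(1/\delta)$ and $|S\cap O_b|>\delta s$. Fix the pattern and a set $S$ that satisfies the first condition. The set $O_b$ is a uniform $s$-subset of a group contained in $I_b$, so $\bbE|S\cap O_b|\le s\ln(1/\delta)/h\le\delta s/2$. By Hoeffding's inequality, the second condition has probability at most $e^{-\delta^2s/2}$.

Fix also the random choices of the algorithm. Its run on the blind instance is then determined. Since $n=7h$ and $m=7hs$, this run has polynomially many in $s$ queries and final sets. With probability $1-o(1)$ as $s\to\infty$, the true and blind valuations agree on all of them. In that event, the run on the true instance is identical and has the same value.

Always $V\le6.6h$. So Lemma \ref{lem:blind} below gives $\bbE[V]\le(3.937+o(1))h$ on the random true instance. Since $3.937/(6.6(1-\delta))<0.597$, the ratio is below $0.597$ on some fixed instance when $s$ is large.
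\end{proof}

\begin{lemma}\label{lem:blind}
On the blind instance with a random pattern, every online algorithm has $\bbE[V]\le3.937h$.
\end{lemma}
\begin{proof}
For $w,p>0$ and all $t$, maximizing over $t$ shows that
\begin{equation*}
w(1-e^{-t})-pt\le\kappa(w,p):=w-p-p\ln(w/p).
\end{equation*}
Assign a number $p_b$ to each bin as follows.
\begin{center}
\begin{tabular}{lccc}
Bin & Count & $p_b$ & $\kappa(w_b,p_b)\le$\\\hline
Pool $\mathcal P_1$ & $2h$ & $0.42$ & $0.2157$\\
Pool $\mathcal P_2$ & $h$ & $0.24$ & $0.1401$\\
Cluster, 1 group & $2h$ & $0.60$ & $0.0936$\\
Cluster, 2 groups & $h$ & $0.35$ & $0.2826$\\
Cluster, 3 groups & $h$ & $0.13$ & $0.6048$
\end{tabular}
\end{center}
Charge a resource $p_b$ if it ends in a bin $b$ to which it is relevant, and $0$ otherwise. Then
\begin{equation*}
V\le1.6461h+(\text{total charge})/s.
\end{equation*}

Whether a resource of wave 1 goes to $\mathcal P_1$ is decided independently of the pattern. If it does, its charge is $0.42$. If it does not, it can be charged only in its own cluster, and its expected charge is at most $0.60/2+0.35/4+0.13/4=0.42$.

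Similarly, whether a resource of wave 2 goes to $\mathcal P_2$ is decided before the choice in wave 3. In either case its expected charge is at most $(0.35+0.13)/2=0.24$. A resource of wave 3 is charged at most $0.13$.

The expected total charge is therefore at most $hs(4\cdot0.42+2\cdot0.24+0.13)=2.29hs$, and $\bbE[V]\le3.9361h$.
\end{proof}

\section{Proof of Theorem \ref{thm:subadd}}
\begin{proof}
Let $(O_b)$ be optimal, and write $\mu(U)=\sum_{r\in U}\mu_r$. For $0\le j\le D$, let
\begin{equation*}
a_b(j)=\max_{U\subseteq O_b}\big[f_b(U)-2^{-j}\mu(U)\big],
\end{equation*}
with maximizer $U_{b,j}$. Subadditivity gives $a_b(0)=0$. By \eqref{eq:single}, $\mu_r\le\opt$, so $\sum_ba_b(D)\ge\opt/2$. Trying $U_{b,j}$ at index $j-1$ shows that $a_b(j)-a_b(j-1)\le2^{-j}\mu(U_{b,j})$. Therefore
\begin{equation}\label{eq:scales}
\sum_{j=1}^D\sum_b2^{-j}\mu(U_{b,j})\ge\opt/2.
\end{equation}
For $S\subseteq U_{b,j}$, subadditivity and the optimality of $U_{b,j}$ give
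\begin{equation}\label{eq:subsets}
f_b(S)\ge f_b(U_{b,j})-f_b(U_{b,j}\setminus S)\ge2^{-j}\mu(S).
\end{equation}

Consider the run with index $j$, and let $S$ be the part of $U_{b,j}$ that no bin ever takes. It is available when $b$ locks. By \eqref{eq:subsets}, the value of $S_b$ exceeds its price by at least $2^{-j-1}\mu(S)$. The rest of $U_{b,j}$ is sold, at total price $2^{-j-1}\mu(U_{b,j}\setminus S)$. For fixed $j$, the sets $U_{b,j}$ are disjoint, so adding surpluses and prices gives
\begin{equation*}
V\ge\sum_b2^{-j-1}\mu(U_{b,j}).
\end{equation*}
Averaging over $j$ and using \eqref{eq:scales}, $\bbE[V]\ge\opt/(4D)$.
\end{proof}

\section{Proof of Theorem \ref{thm:xos}}
Let $k=\lfloor\log_4m\rfloor$ and $M=2^k$. We use $M^2$ resources, and any others are worthless. For $t=1,\dots,M$, a batch $E_t$ of $M$ resources arrives in slot $t$. For $T=1,\dots,2M$, bin $T$ locks at the start of slot $T$, before any arrival in that slot.

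Independently for each batch, let $A_{t,0}=E_t$, and let $A_{t,i}$ be a uniformly random half of $A_{t,i-1}$ for $i=1,\dots,k$. Thus $2^i|A_{t,i}|=M$. For $t\notin\{1,\dots,M\}$, the sets $E_t$ and $A_{t,i}$ are empty. For $0\le j\le k$, define
\begin{align*}
f_{T,j}(S)={}&\min\{M,\ 2^j|S\cap E_{T-2^j}|\}\\
&+\sum_{i=j+1}^k2^i|S\cap A_{T-2^i,i}|,
\end{align*}
and let $f_T=\max_jf_{T,j}$. The first term is the maximum of $2^j|S\cap U|$ over sets $U\subseteq E_{T-2^j}$ with $|U|\le M/2^j$. So $f_T$ is XOS.

\begin{proof}[Proof of Theorem \ref{thm:xos}]
Offline, give $A_{t,i}\setminus A_{t,i+1}$ to bin $t+2^i$ for $i<k$, and give $A_{t,k}$ to bin $t+2^k$. Evaluated by the functions $f_{T,0}$, each of the former sets is worth $M/2$, and the latter is worth $M$. Hence, in every realization,
\begin{equation*}
\opt\ge(k+2)M^2/2.
\end{equation*}

For $r\in E_t$, put $Y_{r,i}=2^i\,\mathbf 1[r\in A_{t,i}]$. Let $\chi_{r,i}$ indicate that the algorithm puts $r$ in bin $t+2^i$. Bounding the first term of $f_{T,j}$ by $M$ for each of the $2M$ bins gives
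\begin{equation}\label{eq:free}
V\le2M^2+\sum_r\sum_{i=0}^k\chi_{r,i}Y_{r,i}.
\end{equation}

Let $\mathcal G_\tau$ be the $\sigma$-field generated by the algorithm's random choices and the sets $A_{t,i}$ with $i\ge1$ and $t+2^{i-1}<\tau$. By Lemma \ref{lem:hide} below, the content of bin $\tau$ is $\mathcal G_\tau$-measurable. For $\tau=t+2^i$, the generators that belong to batch $t$ are exactly $A_{t,1},\dots,A_{t,i}$. The later halvings are uniform, and other batches are independent, so
\begin{equation*}
\bbE[Y_{r,k}\mid\mathcal G_{t+2^i}]=Y_{r,i}.
\end{equation*}
A resource is placed at most once, and therefore
\begin{equation*}
\sum_i\bbE[\chi_{r,i}Y_{r,i}]=\sum_i\bbE[\chi_{r,i}Y_{r,k}]\le\bbE[Y_{r,k}]=1.
\end{equation*}
By \eqref{eq:free}, $\bbE[V]\le3M^2$. So on some realization the ratio is at most $6/(k+2)\le12/\log_2m$.
\end{proof}

\begin{lemma}\label{lem:hide}
For every bin $T$, the values of $f_T$ on subsets of $\bigcup_{t<\tau}E_t$ are determined by the sets $A_{t,i}$ with $i\ge1$ and $t+2^{i-1}<\tau$.
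\end{lemma}
\begin{proof}
Let $S\subseteq\bigcup_{t<\tau}E_t$, and let $j_0$ be the smallest $j\in\{0,\dots,k\}$ with $T-2^j<\tau$. If there is no such $j$, then $f_T(S)=0$. Otherwise, $S$ misses $E_{T-2^j}$ for all $j<j_0$. For such $j$,
\begin{equation*}
f_{T,j}(S)=\sum_{i=j_0}^k2^i|S\cap A_{T-2^i,i}|\le f_{T,j_0}(S),
\end{equation*}
because the term $i=j_0$ is at most both $M$ and $2^{j_0}|S\cap E_{T-2^{j_0}}|$. Hence $f_T(S)=\max_{j\ge j_0}f_{T,j}(S)$. The only random sets in this expression are $A_{t,i}$ with $i>j_0$ and $t=T-2^i$. They satisfy $t+2^{i-1}=T-2^{i-1}\le T-2^{j_0}<\tau$.
\end{proof}

\end{document}
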